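\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\vals}{\mathbf{v}}
\newcommand{\mals}{\mathbf{v}^{M}}
\newcommand{\sals}{\mathbf{v}^{S}}
\newcommand{\evals}{\tilde{\mathbf{v}}}
\newcommand{\bench}{\mathbf{v}^{(2)}}
\DeclareMathOperator{\BSPE}{BSPE}
\DeclareMathOperator{\EFO}{EFO}
\newcommand{\prob}[1]{\mathbf{Pr}\!\left[#1\right]}
\newcommand{\expect}[1]{\mathbf{E}\!\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\!\left[#1\right]}

\begin{document}

\title{\Large A Short Analysis of the Biased Sampling Profit Extraction Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
 We give a short proof of the revenue guarantee of \citet{HH12b} for
 biased sampling profit extraction in downward-closed permutation
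 environments.  The proof fixes one envy-free outcome and recovers a
 share of its payments agent by agent.  It applies to the sampling
 rule used in the original analysis: the highest bidder joins the
 market and each other agent is sampled independently with probability
 $p$.  This auction is incentive compatible in expectation.  Our bound
 implies the original one for every $p$, and for $p\leq 1/3$ it is the
 tight factor $2/p$, which gives $6$ in place of $11$.  The three-group
 rule in the original definition, read literally, samples differently.
 For that rule the claimed factor $11$ at $p=0.26$ is false, and our
 proof gives factor $9$ at $p=1/3$.
\end{abstract}

A prior-free auction has no distribution over values to rely on, so
its revenue is compared with a benchmark on every valuation profile.
We use the \emph{envy-free benchmark} of \citet{HY11}.

There are $n\geq 2$ risk-neutral agents with values $v_1\geq\dots\geq
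v_n\geq 0$, and ties in rank are broken in a fixed order.  In a
\emph{downward-closed permutation environment}, the family of sets
that can be served is closed under taking subsets, and the agents are
assigned to its elements by a uniformly random permutation.  An
allocation $\mathbf{x}$ lists the agents' probabilities of service.  We
need two properties: a feasible allocation stays feasible when its
coordinates are permuted or lowered, and none of its coordinates
exceeds the probability $q$ that a given agent can be served alone.  A
feasible allocation with expected payments $\boldsymbol{\pi}\geq 0$ is
\emph{envy-free} for $\vals$ if
\[
 v_ix_i-\pi_i\geq\max\{0,\;v_ix_j-\pi_j\}\qquad\text{for all $i,j$.}
\]
The largest revenue of such an outcome is $\EFO(\vals)$, and the
benchmark is $\EFO(\bench)$ for $\bench=(v_2,v_2,v_3,\dots,v_n)$.
Profiles of subsets of the agents are sorted and padded with zeros to
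length $n$.  One profile \emph{dominates} another, written $\geq$, if
it is at least as large in every coordinate.

Extending the digital good auction of \citet{FGHK02}, \citet{HH12b}
split the agents into a market and a smaller sample, and try to collect
the sample's envy-free revenue from the market.  They state an
approximation factor of $11$.  \citet{DHH13} obtain $7.5$ with a more
elaborate variant.  The simplest earlier analysis we know is that of
\citet{CGL15}, who place the two highest bidders in the market, mix
with the Vickrey auction, and obtain $6.51$.\footnote{They state their
  result for universal truthfulness.  Our factor $6$ is for the weaker
  requirement of incentive compatibility in expectation.}  Both their
proof and the original one split the benchmark in two by subadditivity
of $\EFO$, control the loss from bad samples by monotonicity of $\EFO$
and an infinite random walk, and then combine two approximation
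guarantees.

The present proof needs none of these steps.  We fix an optimal
envy-free outcome and observe that the auction recovers a sampled
agent's payment whenever the market dominates the sample.  Pairing
that agent with agent~1 shows that, for $p\leq 1/3$, this happens at
least half of the time.  The payment of agent~2 is recovered whenever
she is sampled, which makes up for the payment of agent~1.  The only
result we quote is the payment formula of \citet{M81}.

The statement of the theorem needs one clarification.  The revenue
proof of \citet{HH12b} takes agent~1 to be in the market and every
other agent to be sampled independently with probability $p$.  We
prove their theorem for this rule (Theorem~\ref{t:main}).  Their formal
definition forms three groups and relabels two of them, which gives a
different distribution.  Theorem~\ref{t:literal} shows that their bound
fails for that version and gives a correct one.

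We begin with the profit extractor of \citet{HH12a}.  Given a target
profile $\evals$, fix an optimal envy-free outcome
$(\tilde{\mathbf{x}},\tilde{\boldsymbol{\pi}})$ for it.  We may assume
$\tilde x_1\geq\dots\geq\tilde x_n$, because adding two no-envy
constraints gives $(\tilde v_i-\tilde v_j)(\tilde x_i-\tilde x_j)\geq
0$ and agents of equal value can trade outcomes.  If the bids dominate
$\evals$, the extractor serves the $j$th highest bidder with
probability $\tilde x_j$; otherwise it serves nobody.  With the other
bids fixed, an agent's service probability $y(z)$ is non-decreasing in
her bid $z$.  By \citet{M81}, charging $\int_0^b(y(b)-y(z))\,dz$ for a
bid $b$ then makes truthful bidding optimal.  The next lemma and its
argument are from \citet{HH12a}, and are included for completeness.

\begin{lemma}
\label{l:extract}
 On any profile $\vals\geq\evals$, the extractor with target $\evals$
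 earns at least $\EFO(\evals)$.
\end{lemma}

\begin{proof}
 Put $\tilde x_{n+1}=\tilde\pi_{n+1}=0$ and consider the agent of rank
 $j$.  If she bids $z<\tilde v_k$, then either she is outside the top
 $k$ or dominance fails, so $y(z)\leq\tilde x_{k+1}$.  Since
 $v_j\geq\tilde v_k$ for all $k\geq j$, she pays
 \[
  \int_0^{v_j}(\tilde x_j-y(z))\,dz
  \;\geq\;\sum_{k\geq j}\tilde v_k(\tilde x_k-\tilde x_{k+1})
  \;\geq\;\sum_{k\geq j}(\tilde\pi_k-\tilde\pi_{k+1})
  \;=\;\tilde\pi_j,
 \]
 where the second inequality is envy-freeness.  Now sum over $j$;
 ranks that are only padding have $\tilde v_j=\tilde\pi_j=0$.
\end{proof}

Next we bound the chance that the market $M$ fails to dominate the
sample $S$, given that a particular agent is sampled.  Throughout,
$0<p<1/2$ and $r=p/(1-p)$.  The exchange of letters in the proof is the
classical reflection argument for gambler's ruin \citep[cf.][]{F68}.

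\begin{lemma}
\label{l:ruin}
 Put agent~1 in $M$, and put each other agent independently in $S$ with
 probability $p$ and in $M$ otherwise.  Then
 $\prob{\mals\not\geq\sals\mid i\in S}\leq r$ for every $i\geq 2$.
\end{lemma}

\begin{proof}
 If $v^M_j<v^S_j$, then the agents ranked down to the $j$th member of
 $S$ include more members of $S$ than of $M$.  This stays true when we
 delete $1\in M$ and $i\in S$, since agent~1 is ranked first.  Record
 the groups of the other $n-2$ agents, in order of rank, as a word of
 independent letters $S$ and $M$.  If dominance fails, this word begins
 with a member of the set $W$ of words of length at most $n-2$ in which
 $S$ first outnumbers $M$ at the last letter.

 Let $\bar w$ be $w$ with the two letters exchanged.  Each $w\in W$ has
 exactly one more $S$ than $M$, so beginning with $w$ is $r$ times as
 likely as beginning with $\bar w$.  No member of $W$ is a prefix of
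 another, so the events of beginning with $\bar w$, for $w\in W$, are
 disjoint.  Their probabilities sum to at most~$1$.
\end{proof}

Here is the auction, with the sampling rule of the original analysis
made explicit.

\begin{definition}[$\BSPE_p$]
\label{d:bspe}
 The \emph{biased sampling profit extraction} auction has three steps.
 \begin{enumerate}
  \item Put the highest bidder in $M$.  Put each other agent
    independently in $S$ with probability $p$ and in $M$ otherwise.
  \item\label{s:extract} Run the extractor with target $\sals$ on $M$.
    If $2\in S$, raise agent~1's price for service to
    $v_2$.\footnote{This never lowers her payment.  All bids above
      $v_2$ give her the same allocation, so the extractor charges her
      at most $v_2$ times her service probability.}
  \item\label{s:fallback} If $\mals\not\geq\sals$, serve agent~1 at
    price $v_2$ whenever this is feasible.\footnote{Also running this
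      step when dominance holds but the extractor happens to serve
      nobody would only add revenue.}
 \end{enumerate}
\end{definition}

The revenue proof does not use the following lemma.  We include it
because the original incentive argument is for the three-group rule.

\begin{lemma}[Incentive Compatibility]
\label{l:ic}
 In $\BSPE_p$, truthful bidding maximizes each agent's expected
 utility, whatever the others bid.
\end{lemma}

\begin{proof}
 Fix an agent $i$, and let $j$ be her highest opponent, with bid $b$.
 Flip one shared coin for whichever of $i$ and $j$ ranks lower, and one
 coin for each remaining agent.  For every bid of $i$ this gives the
 correct distribution, so it suffices to argue with these coins fixed.
 Note that whether dominance holds is the same for all bids that rank
 $i$ first.

 If the shared coin says $S$, then $i$ gets nothing unless she ranks
 first, and in that case she gets a fixed service probability at price
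 $b$.  This is a posted price.  If the shared coin says $M$, the
 partition does not depend on her bid.  She then faces the extractor
 alone if dominance holds when she ranks first.  Otherwise dominance
 fails for all her bids, and she faces the posted price $b$ of
 Step~\ref{s:fallback}.  In each case truthful bidding is optimal.
\end{proof}

Now fix an optimal envy-free outcome $(\mathbf{x},\boldsymbol{\pi})$
for $\bench$.  Agents 1 and 2 have equal values in $\bench$, so we may
assume $\pi_1\leq\pi_2$.  The idea of restricting such an outcome to the
sample is taken from \citet{HH12b}.

\begin{lemma}
\label{l:pointwise}
 For every partition with $1\in M$, the auction earns at least
 $\sum_{i\in S}\pi_i$ if $\mals\geq\sals$, and at least $\pi_2$
 otherwise.
\end{lemma}

\begin{proof}
 Set the value, allocation, and payment of every agent outside $S$ to
 zero.  Since $1\notin S$, what remains is an envy-free outcome for
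 $\sals$ with revenue $\sum_{i\in S}\pi_i$.  Lemma~\ref{l:extract} gives
 the first claim.  For the second, Step~\ref{s:fallback} earns
 $qv_2\geq x_2v_2\geq\pi_2$.
\end{proof}

\begin{theorem}
\label{t:main}
 In every downward-closed permutation environment with $n\geq 2$
 agents, and for $0<p<1/2$, the auction $\BSPE_p$ of
 Definition~\ref{d:bspe} approximates $\EFO(\bench)$ within the factor
 \[
  \beta(p)=\max\Big\{\frac{2}{p},\;\frac{1}{p(1-r)}\Big\}.
 \]
 This equals $2/p$ for $p\leq 1/3$, so it is below $7.7$ at $p=0.26$ and
 is $6$ at $p=1/3$.  With $r_1=p-r^2$ and $r_2=p+(1-p)p^3$, it is at
 most the factor $\frac{r_1+r_2}{r_1r_2}$ of \citet{HH12b} whenever
 $r_1>0$.\footnote{When $r_1\leq 0$, that is, for $p\geq(3-\sqrt5)/2$,
   their bound is vacuous.}
\end{theorem}

\begin{proof}
 By Lemma~\ref{l:pointwise}, the revenue on every partition is at least
 \[
  \pi_2\,\ind{2\in S}
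  +\sum_{i\geq 3}\pi_i\,\ind{i\in S\text{ and }\mals\geq\sals}.
 \]
 Taking expectations, Lemma~\ref{l:ruin} and $\pi_1\leq\pi_2$ give
 \[
  \expect{\BSPE_p(\vals)}
  \;\geq\;\frac p2\,(\pi_1+\pi_2)+p(1-r)\sum_{i\geq 3}\pi_i
  \;\geq\;\frac{\EFO(\bench)}{\beta(p)}.
 \]
 To compare the factors, note that $p\leq r$ implies both $r_1\leq
 p(1-r)$ and $r_1+r_2\leq 2p$.  Hence
 $\frac{1}{p(1-r)}\leq\frac{1}{r_1}$ and
 $\frac2p\leq\frac{4}{r_1+r_2}\leq\frac1{r_1}+\frac1{r_2}$.
\end{proof}

This completes the proof of the main theorem.  It remains to treat the
literal definition in \citet{HH12b}, which we call $\BSPE'_p$.  There
the agents independently join groups $A$, $B$, and $C$ with
probabilities $p$, $p$, and $1-2p$.  The names $A$ and $B$ are exchanged
if necessary so that the highest agent of $A\cup B$ is in $A$, and then
$S=B$ and $M=A\cup C$.  If the second highest agent of $A\cup B$ is in
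$B$, the price of the highest is raised to at least that second value.
The extractor and Step~\ref{s:fallback} are unchanged.  Under this rule
agent~2 is sampled exactly when one of agents 1 and 2 joins $A$ and the
other joins $B$.  This has probability $2p^2$, whereas the original
analysis uses $p$.

\begin{theorem}
\label{t:literal}
 Under the assumptions of Theorem~\ref{t:main}, $\BSPE'_p$ approximates
 $\EFO(\bench)$ within the factor $\beta(p)/(2p)$.  This equals $1/p^2$
 for $p\leq 1/3$ and is $9$ at $p=1/3$.  Even for digital goods, no
 factor below $1/p^2$ holds for $\BSPE'_p$ for all $n$, and no factor
 below $2/p$ holds for $\BSPE_p$ for all $n$.  In particular,
 $\BSPE'_{0.26}$ is not an $11$-approximation, since $1/0.26^2>14$.
\end{theorem}

\begin{proof}
 With probability $2p$, agent~1 joins $A$ or $B$.  Given this, the
 sample is the other of these two groups, so the partition is
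 distributed as in Lemma~\ref{l:ruin}.  Payments are at least those of
 the extractor, so the proof of Theorem~\ref{t:main} applies on this
 event.  This gives the factor $\beta(p)/(2p)$.

 For the lower bounds, let every set be feasible and take
 $\vals=(1,1,\epsilon,\dots,\epsilon)$ with $\epsilon=n^{-2}$, so that
 $\EFO(\bench)\geq 2$.  Nobody pays more than her value.  Thus either
 auction always earns at most $2+n\epsilon$, and earns at most
 $1+n\epsilon$ if $2\in S$.  As $n\to\infty$, the probability that
 $2\leq|S|\leq|M|$ tends to~$1$.  Suppose that this holds and that
 $2\notin S$.  Then all sample values are $\epsilon$, dominance holds,
 and $\tilde x_1=\tilde x_2=1$.  The extractor would serve each of
 agents 1 and 2 at any bid above $\epsilon$, and prices are only ever
 raised to sample values, so the revenue is at most $n\epsilon$.  The
 expected revenue is therefore at most $\prob{2\in S}+o(1)$.  This is
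 $2p^2+o(1)$ for $\BSPE'_p$ and $p+o(1)$ for $\BSPE_p$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Chen et~al., 2015]{CGL15}
Chen, N., Gravin, N., and Lu, P. (2015).
\newblock Competitive analysis via benchmark decomposition.
\newblock In {\em ACM Conference on Economics and Computation}.
  arXiv:1411.2079.

\bibitem[Devanur et~al., 2013]{DHH13}
Devanur, N.~R., Ha, B.~Q., and Hartline, J.~D. (2013).
\newblock Prior-free auctions for budgeted agents.
\newblock In {\em ACM Conference on Electronic Commerce}.
  arXiv:1212.5766.

\bibitem[Feller, 1968]{F68}
Feller, W. (1968).
\newblock {\em An Introduction to Probability Theory and Its
  Applications}, volume~1.
\newblock Wiley, third edition.

\bibitem[Fiat et~al., 2002]{FGHK02}
Fiat, A., Goldberg, A.~V., Hartline, J.~D., and Karlin, A.~R. (2002).
\newblock Competitive generalized auctions.
\newblock In {\em ACM Symposium on Theory of Computing}.

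\bibitem[Ha and Hartline, 2012a]{HH12a}
Ha, B.~Q. and Hartline, J.~D. (2012a).
\newblock Mechanism design via consensus estimates, cross checking, and
  profit extraction.
\newblock In {\em ACM-SIAM Symposium on Discrete Algorithms}.
  arXiv:1108.4744.

\bibitem[Ha and Hartline, 2012b]{HH12b}
Ha, B.~Q. and Hartline, J.~D. (2012b).
\newblock The biased sampling profit extraction auction.
\newblock arXiv:1206.4955.

\bibitem[Hartline and Yan, 2011]{HY11}
Hartline, J.~D. and Yan, Q. (2011).
\newblock Envy, truth, and profit.
\newblock In {\em ACM Conference on Electronic Commerce}, pages 243--252.

\bibitem[Myerson, 1981]{M81}
Myerson, R.~B. (1981).
\newblock Optimal auction design.
\newblock {\em Mathematics of Operations Research}, 6(1):58--73.

\end{thebibliography}

\end{document}
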